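# Local Maxima in Smoothed Polynomial Time: From Discount Allocation to Linear Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Gu and Wang allocate discounts in a social network by improving a non-submodular benefit function until it stops increasing. We ask whether an exact local maximum can be found efficiently. The task is PLS-hard, and even with random benefits there are starting points from which every improving sequence of exchanges is exponentially long. Our main result is that randomness nevertheless makes the task tractable. Suppose the numerical parameters are independent, with densities at most $\phi$ that are either unimodal or available for sampling. We find an exact local optimum with probability $1-\varepsilon$, in time polynomial in the input size, $\phi$ and $1/\varepsilon$. For discount allocation this holds for random benefits with deterministic adoption and cascades, and for random adoption probabilities with stochastic cascades under a non-degeneracy condition. It also holds for every PLS problem whose objective is linear in the weights, with polynomially bounded integer coefficients, and whose solutions and neighborhoods do not depend on the weights. Examples are local Max-Cut on arbitrary graphs, where the best bound we know of was quasi-polynomial, and pure Nash equilibria of congestion games.

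**Keywords:** Social Networks; Discount; Benefit Maximization; Local Search; Smoothed Analysis; PLS.

## 1 Introduction

Many products earn revenue when their users interact. Gao, Gu and Wang [1] model this by attaching a benefit to every pair of activated users, and they ask how a budget of discounts should be spent. Their objective is not submodular. They write it as a difference of two submodular functions and derive three procedures that increase it step by step, with a local maximum as the goal. They give no bound on the number of steps.

We show that no efficient method can be expected in the worst case. Benefits and adoption probabilities are noisy quantities, however, so it is natural to turn to smoothed analysis [2]. Two obstacles arise there. First, the problem contains local Max-Cut, whose known smoothed bounds on general graphs are quasi-polynomial. Second, the usual approach is to show that all improving sequences are short, and we prove that this is false for discount allocation.

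We therefore use the improvement step differently. Local search is fast once the parameters have been rounded. Its output can fail for the true parameters only if some move is nearly tied. So let the rounded parameters follow a random walk without drift, and resume the search after each step. Whenever a move is nearly tied, the next step has a fair chance of making it profitable. The search collects these profits, while the walk itself costs almost nothing in expectation. Since the objective is bounded, near ties must be rare. The walk is reversible, so we can generate it backwards and make it end at the given input.

This paper makes the following contributions.

- We prove that finding a local maximum of the benefit is PLS-hard. With random benefits, all improving sequences from a suitable start can still be exponentially long (Theorems 1 and 2).
- We turn any improvement step into an algorithm with a polynomial smoothed guarantee. The objective must be affine in each parameter, and the parameters must be independent with bounded densities that are unimodal or can be sampled. The guarantee covers every move whose gain depends non-negligibly on the parameters (Theorem 4).
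- We obtain exact local maxima for discount allocation in the two settings named in the abstract. In the first, we also reach exact fixed points of the procedures of [1] within polynomially many iterations (Theorems 5 and 6).
- In the same random model, we solve all linear local search problems with polynomially bounded integer coefficients (Theorem 7).

## 2 Related Work

Influence maximization under the independent cascade (IC) model is due to Kempe et al. [3]. The procedures of [1] adapt those of Iyer and Bilmes [4], who note that exact local optimization of a difference of submodular functions is PLS-complete and who bound approximate versions. El Halabi et al. [5] also obtain approximate local optima. PLS is the class of local search problems defined in [6]. Local Max-Cut [7] and pure equilibria of congestion games [8] are complete for it. Orlin et al. [9] find approximate local optima of linear problems by rounding.

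Beier and Vöcking [10] show that pseudo-polynomial algorithms for global optimization yield smoothed polynomial ones, because the global optimum of a random instance wins by a margin. That argument does not apply to the local optimum at which a search happens to stop. Theorem 7 is a local counterpart of their result.

For Max-Cut, the FLIP method has polynomial smoothed complexity on complete graphs [11]. On arbitrary graphs the bound is quasi-polynomial [12], and was improved to $\phi n^{O(\sqrt{\log n})}$ in [13]. For swaps under a cardinality constraint, a quasi-polynomial bound is known on complete graphs [14]. Giannakopoulos et al. [15] treat many problems under structural restrictions, and [16] computes approximate equilibria of general congestion games. Michel and Scott [17] give a superpolynomial smoothed lower bound for 3-FLIP.

We know of no earlier smoothed polynomial algorithm for local Max-Cut on arbitrary graphs or for exact equilibria of general congestion games. The cited upper bounds analyze ordinary improving sequences and need neither unimodality nor samples. Ours is a different algorithm, and we do not settle the smoothed complexity of FLIP itself.

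Several ingredients have precedents. Perturbing the data during a search is the noising heuristic of Charon and Hudry [18]. Section 4 is a discrete analogue of Tanaka's formula for local time, and our walk imitates a diffusion with a prescribed speed measure [19]. Lemma 2 is a weak form of Lueker's subset-sum theorem [20], which Pensia et al. [21] also use to imitate prescribed weights by random ones.

## 3 Problem Formulation

### 3.1 Discount Allocation and Its Local Maxima

We use the model of [1]. The network $G=(V,E)$ has $n$ users and propagation probabilities $p_{uv}$. Each unordered pair of distinct users has a benefit $b(u,v)\in[0,1]$. An *offer* is an element of $W=V\times D$, where $D$ is the set of discounts.

Under an allocation $C\subseteq W$, let $d_v(C)$ be the highest discount offered to $v$, or $0$ if there is none. The allocation is *feasible* if $\sum_v d_v(C)\le H$. Each user with an offer becomes a seed independently with probability $p_v(d_v(C))$. Each edge $(u,v)$ is live independently with probability $p_{uv}$, and $I$ is the set reachable from the seeds along live edges. The objective is

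$$f(C)=\sum_{\{u,v\}} b(u,v)\Pr[u,v\in I]. \tag{1}$$

**Definition 1** (Local maximum)**.** *A feasible allocation is* proper *if it has at least two offers and at most one per user. An* exchange *adds, deletes or replaces one offer and keeps the allocation proper. A* local maximum *is a proper allocation that no exchange improves.*

Requiring two offers excludes trivial solutions such as the empty allocation. We assume that a proper allocation exists, so two cheapest offers form one.

When each $p_v$ is nondecreasing, [1] shows that $f=f_1-f_2$ for the monotone submodular functions

$$f_1=\sum_{\{u,v\}} b(u,v)\big(\Pr[u\in I]+\Pr[v\in I]\big),\qquad f_2=\sum_{\{u,v\}} b(u,v)\Pr[u\in I\text{ or }v\in I].$$

At an allocation $X$, the S-M procedure replaces $f_2$ by a modular upper bound, M-S replaces $f_1$ by a modular lower bound, and M-M does both. The upper bound is $f_2(X)$ plus or minus at most $|W|$ marginals of $f_2$. The lower bound is a sum of marginals of $f_1$ along a permutation of $W$. In each case the resulting function $g_X$ satisfies

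$$g_X(Y)\le f(Y),\qquad g_X(X)=f(X). \tag{2}$$

An *iteration* maximizes $g_X$ exactly over the feasible allocations, and $X$ is a *fixed point* if it is itself a maximizer. We let the choice of upper bound and permutation depend only on $X$.

### 3.2 Smoothed Instances

**Definition 2** (Smooth parameters)**.** *A random vector $w\in[0,1]^M$ is $\phi$-smooth if its coordinates are independent, their densities are at most $\phi$, and one of the following holds.*

- *(U) Every density is unimodal. The algorithm is told only $\phi$.*
- *(S) The densities are arbitrary. The algorithm is told $\phi$ and can draw independent samples.*

*Other intervals are rescaled to $[0,1]$.*

Case (U) includes uniform or truncated Gaussian noise around unknown adversarial values. The next definition collects what our algorithm needs from a problem.

**Definition 3** (Parametric search problem)**.** *There is a finite set of solutions, an initial solution $x_{\rm in}$, and an objective $F(x,w)\in[0,R]$ for $w\in[0,1]^M$. Each solution $x$ has a set of moves $y$, with gains $\Gamma(x,y,w)$. The solutions, the moves and $x_{\rm in}$ do not depend on $w$. Both $F$ and $\Gamma$ are affine in each coordinate of $w$, with partial derivatives at most $L$ in absolute value.*

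*Fix $0<\kappa\le L$. A routine* Step *receives $x$, an integer $N$ and $w\in\{0,1/N,\dots,1\}^M$. With $\tau=\kappa/N$, it either returns a solution $x'$ satisfying $F(x',w)\ge F(x,w)+\tau$, or it stops. It may stop only if $\Gamma(x,y,w)\le3\tau$ for every move $y$. It may use private random bits.*

A move is *sensitive* if $\|\nabla_w\Gamma(x,y,w)\|_\infty\ge\kappa$ for all $w$. A solution is *settled at $w$* if all its sensitive moves have negative gain at $w$.

### 3.3 Hardness Results

**Theorem 1.** *Finding a local maximum is PLS-hard, even if $E=\emptyset$, $D=\{1\}$, all offers are accepted and all benefits lie in $[1/4,1]$.*

*Proof.* Finding a cut that cannot be improved by moving one vertex is PLS-complete [7]. Take an instance on $k\ge2$ vertices, and scale its nonnegative weights $\omega_{ij}$ to sum to less than $1/4$. Create users $(i,0)$ and $(i,1)$ for each vertex, with benefit $1/4$ between them. For $i\ne j$, give $(i,\alpha)$ and $(j,\beta)$ the benefit $1/2+\omega_{ij}\mathbf 1[\alpha\ne\beta]$. Set $H=k$.

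Adding an offer always helps, so a local maximum has $k$ offers. If it contains both copies of $i$, it contains no copy of some $j$. Replacing $(i,1)$ by $(j,0)$ then gains at least $1/4$ on the pair with $(i,0)$ and loses less than $1/4$ elsewhere. Hence a local maximum describes a cut, and its benefit is $\frac12\binom k2$ plus the cut weight. Moving one vertex is an exchange, so this cut is locally optimal. □

To show that noise does not rescue ordinary local search, we need two lemmas. An *ascent* is a maximal sequence of strictly improving single-bit flips. Exponentially long ascents are classical [7], but we need a version without ties.

**Lemma 1.** *For each $k$ there is a function $q_k:\{0,1\}^{4k+1}\to\mathbb Z$ such that every ascent from $\mathbf 0$ ends at $\mathbf 1$ after at least $2^k$ flips. At the points visited, no flip has gain zero. Moreover, $q_k$ is a sum of $O(k^2)$ functions of at most five variables each, with absolute values $2^{O(k\log k)}$.*

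*Proof.* Put $q_0(x)=x$. Given $q_k$ on $\nu$ variables, let $A=1+\max q_k-\min q_k$, and let $|x|$ count the ones in $x$. For $c\in\{0,1\}^4$ define $q_{k+1}(x,c)=q_k(x)+\ell_c(x)$, where

$$\begin{aligned}
\ell_{0000}&=0, & \ell_{1000}&=1-(A+2)(\nu-|x|), & \ell_{1100}&=2+A(\nu-|x|),\\
\ell_{1110}&=3+A\nu-(A+2)|x|, & \ell_{1111}&=4+A\nu,
\end{aligned}$$

and $\ell_c=-1$ for all other $c$. An ascent from $\mathbf 0$ must pass through five phases.

1. With $c=0000$, the vector $x$ follows an ascent of $q_k$. Changing $c$ to $1000$ helps only when $x=\mathbf 1$.
2. The only improving flip then leads to $c=1100$.
3. Now a flip of $x$ helps exactly when it turns a one into a zero. Changing $c$ to $1110$ gains $1-2|x|$, so it helps only when $x=\mathbf 0$.
4. The only improving flip then leads to $c=1111$.
5. The vector $x$ follows a second ascent of $q_k$.

All visited points have $\ell_c\ge0$, and every flip not listed has negative gain. Each $\ell_c$ is affine in $x$, so the new term is a sum of $\nu$ functions of $(c,x_i)$. The range grows by a factor $O(\nu)$. □

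**Lemma 2.** *Fix $z\in[r+2,r+4]$ and draw $3r^2$ independent uniform numbers from $[0,1]$. With probability $1-2^{-\Omega(r)}$, some subset has a sum within $2^{-r/2}$ of $z$.*

*Proof.* Modulo $1$, the nonempty subset sums of the first $r$ numbers are uniform and pairwise independent. By Chebyshev's inequality, a fixed point of the circle is farther than $2^{-r/2}$ from all of them with probability $O(2^{-r/2})$. Let $\Lambda\subseteq[-1,r+1]$ be the set of reals within $2^{-r/2}$ of one of these sums. By Markov's inequality, $\Lambda$ has measure at least $1/2$ with probability $1-O(2^{-r/2})$. In that case some interval $[a,a+1/4]\subseteq[-1,r+1]$ meets $\Lambda$ in a set $\Lambda'$ of measure at least $1/(8r+16)$.

With probability $1-2^{-\Omega(r)}$, at least $2r+10$ of the next $r^2$ numbers lie in $[1/2,3/4]$. One of their prefix sums $s$ then lies in $[z-a-1,z-a-1/4]$, so $z-s-\Lambda'\subseteq[0,1]$. One of the last $r^2$ numbers falls in this set with probability $1-2^{-\Omega(r)}$, and it completes the required subset. □

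**Theorem 2.** *There are instances with $n=O(k^{12})$ users, with all propagation and adoption probabilities in $\{0,1\}$, and with the following property. Draw the benefits of a fixed set of pairs independently and uniformly from $[0,1]$, and let all other benefits be zero. With probability tending to one, there is a proper allocation from which every improving sequence of exchanges needs at least $2^k$ steps to reach a local maximum.*

*Proof.* Write $q_k$ as a sum of $J=O(k^2)$ functions bounded by $A=2^{O(k\log k)}$. A *pattern* $\chi$ consists of one summand and an assignment to its variables. Let $\alpha_\chi$ be the corresponding value, and let $\chi(x)$ indicate that $x$ agrees with the assignment. Then

$$q_k(x)=\sum_\chi\alpha_\chi\chi(x),\qquad \sum_\chi\chi(x)=J.$$

Put $r=k^2$. For each pattern and each $i\le3r^2$, add Boolean variables $t_{\chi i},t'_{\chi i}$ and the *soft* clause "$\chi(x)=0$ or $t_{\chi i}=0$". There are $\Sigma=O(k^6)$ soft clauses. The *hard* clauses are $y\vee\neg y$ for every variable $y$, and the two clauses expressing each equality $t_{\chi i}=t'_{\chi i}$. Take $3\Sigma$ copies of every hard clause.

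Create one user for each literal, who accepts any offer. For each clause or copy, create two users who reject all offers, and give this pair a random benefit. Join each literal of the clause to both users by edges of probability one. Let $D=\{1\}$ and let $H$ be the number of variables. Then $n=O(\Sigma^2)$, and $f(C)$ is the total weight of the clauses that contain a seeded literal.

With probability tending to one, the copies of each hard clause have total weight above $\Sigma$. By Lemma 2, with probability tending to one we can also fix $t=t'$ so that, for every $\chi$, the soft clauses with $t_{\chi i}=1$ have total weight within $2^{-r/2}$ of $r+3-\alpha_\chi/A$. The allocation that encodes $(x,t,t')$ then has benefit

$$\text{constant}+q_k(x)/A\pm J2^{-r/2}.$$

Additions exceed the budget. Every remaining exchange, other than a flip of a variable of $x$, uncovers a hard clause and lowers $f$. For large $k$ we have $2J2^{-r/2}<1/A$. Since Lemma 1 excludes ties, the maximal improving sequences from $x=\mathbf 0$ are exactly the ascents of $q_k$. □

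The starting allocation here depends on the benefits, as the usual definition of smoothed complexity for local search allows.

## 4 Decomposition

In this section the parameters move at random. We split the resulting change in the objective into a part earned by the search and a part caused by the motion.

Fix a parametric search problem, a number $\phi\ge1$ and $\eta\in(0,1)$. Put

$$K=\lceil LM/\kappa\rceil+4,$$

and let $N\ge2K$. For each coordinate $i$, let $\pi_i$ be a distribution on $\{0,\dots,N-1\}$ satisfying

$$\eta/N\le\pi_i(k)\le\phi/N\quad\text{for all }k. \tag{3}$$

Let $\pi$ be their product. For a grid vector $z$, we abbreviate $F(x,z/N)$ to $F(x,z)$, and likewise for $\Gamma$. Call a value $k$ *extreme* if $k<K$ or $k\ge N-K$.

**Definition 4** (Parameter walk)**.** *From $z$, choose a coordinate $i$ uniformly. Add $K$ to $z_i$ with probability $\eta/(2N\pi_i(z_i))$, and subtract $K$ with the same probability. Stay at $z$ with the remaining probability, and also if the chosen jump would leave the grid.*

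By (3), each of the two probabilities is at most $1/2$.

**Lemma 3.** *The walk has the following properties.*

1. *It is reversible with respect to $\pi$.*
2. *Each jump that stays in the grid has probability at least $\eta/(2M\phi)$.*
3. *There is a function $\beta$ with $\mathbb E_\pi\beta=\eta LK^2/N^2$ such that one step $Z'$ from $z$ satisfies $\mathbb E[F(x,Z')]\ge F(x,z)-\beta(z)$ for every $x$.*

*Proof.* Suppose grid vectors $z,z'$ differ by $K$ in coordinate $i$ and agree elsewhere. Then

$$\pi(z)\Pr[z\to z']=\frac{\eta}{2MN}\prod_{j\ne i}\pi_j(z_j).$$

This is symmetric in $z$ and $z'$, which proves the first claim. The second follows from (3).

If $z_i$ is not extreme, the two jumps in coordinate $i$ are equally likely. Their effects cancel because $F$ is affine in that coordinate. If $z_i$ is extreme, the one available jump changes $F$ by at most $LK/N$. We may therefore take

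$$\beta(z)=\frac{\eta LK}{2MN^2}\sum_{i:\,z_i\text{ extreme}}\frac1{\pi_i(z_i)}.$$

There are $2K$ extreme values, so the sum has expectation $2KM$ under $\pi$. □

Let $Z_0,\dots,Z_T$ be the walk with $Z_0\sim\pi$, and put $x_{-1}=x_{\rm in}$. Obtain $x_t$ from $x_{t-1}$ by applying Step at $Z_t/N$ until it stops. For $t\ge1$ define

$$A_t=F(x_t,Z_t)-F(x_{t-1},Z_t),\qquad \Delta_t=F(x_{t-1},Z_t)-F(x_{t-1},Z_{t-1}).$$

Then $A_t\ge0$, and

$$\sum_{t=1}^T A_t+\sum_{t=1}^T\Delta_t=F(x_T,Z_T)-F(x_0,Z_0)\le R. \tag{4}$$

Call $(x,z)$ *fragile* if $x$ has a sensitive move $y$ with $\Gamma(x,y,z)\ge-LM/N$.

**Theorem 3.** *The process above satisfies*

$$\frac1T\sum_{t=0}^{T-1}\Pr[(x_t,Z_t)\text{ is fragile}]\le\frac{2M\phi NR}{\eta\kappa T}+\frac{4M\phi LK^2}{\kappa N}. \tag{5}$$

*Proof.* The solution $x_{t-1}$ is determined by $Z_0,\dots,Z_{t-1}$ and the private bits of Step. Given these, $Z_t$ is one step of the walk from $Z_{t-1}$. Since $Z_{t-1}\sim\pi$, Lemma 3 gives $\mathbb E\Delta_t\ge-\eta LK^2/N^2$. By (4),

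$$\sum_{t=1}^T\mathbb EA_t\le R+\frac{T\eta LK^2}{N^2}. \tag{6}$$

Let $\mathcal B_t$ be the event that $(x_t,Z_t)$ is fragile and no coordinate of $Z_t$ is extreme. Condition on a history up to time $t$ in which $\mathcal B_t$ holds, and let $y$ be a witnessing move. Since $y$ is sensitive, some partial derivative of $\Gamma(x_t,y,\cdot)$ at $Z_t/N$ has absolute value at least $\kappa$.

With probability at least $\eta/(2M\phi)$, the next step changes that coordinate in the direction that increases $\Gamma$. The gain is affine in the coordinate, so in this case

$$\Gamma(x_t,y,Z_{t+1})\ge\frac{K\kappa-LM}{N}\ge4\tau.$$

Step cannot stop at $x_t$, and hence $A_{t+1}\ge\tau=\kappa/N$. It follows that

$$\mathbb EA_{t+1}\ge\frac{\eta\kappa}{2M\phi N}\Pr[\mathcal B_t].$$

Combining this with (6), we obtain

$$\frac1T\sum_{t=0}^{T-1}\Pr[\mathcal B_t]\le\frac{2M\phi NR}{\eta\kappa T}+\frac{2M\phi LK^2}{\kappa N}.$$

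Finally, $Z_t$ has an extreme coordinate with probability at most $2MK\phi/N$. This is at most $2M\phi LK^2/(\kappa N)$, which gives (5). □

## 5 Algorithm

Theorem 3 concerns a random time in a stationary walk. The algorithm places the actual input at such a time.

### 5.1 Procedure

Given $\varepsilon\in(0,1)$, set

$$\eta=\frac{\varepsilon}{3M},\qquad N=\Big\lceil\frac{12M\phi LK^2}{\kappa\varepsilon}\Big\rceil,\qquad T=\Big\lceil\frac{6M\phi NR}{\eta\kappa\varepsilon}\Big\rceil. \tag{7}$$

The procedure receives $w$ and distributions $P_1,\dots,P_M$ on $\{0,\dots,N-1\}$ with $P_i(k)\le\phi/N$. It uses the walk for $\pi_i(k)=(1-\eta)P_i(k)+\eta/N$, which satisfies (3).

**Algorithm 1** Walk Procedure

1. Choose $t$ uniformly from $\{0,\dots,T-1\}$ and set $Z_t\leftarrow\lfloor Nw\rfloor$.
2. **For** $s=t-1,\dots,0$, draw $Z_s$ by one step of the walk from $Z_{s+1}$.
3. Set $x\leftarrow x_{\rm in}$.
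4. **For** $s=0,\dots,t$, update $x$ by Step at $Z_s/N$ until Step stops.
5. **Return** $x$.

### 5.2 Analysis

**Lemma 4.** *Suppose the law of $\lfloor Nw\rfloor$ is within total variation distance $\theta$ of $P_1\times\dots\times P_M$. Algorithm 1 makes at most $T(RN/\kappa+1)$ calls to Step, and its output is settled at $w$ with probability at least $1-\varepsilon-\theta$.*

*Proof.* At a fixed parameter vector, Step can improve the solution at most $R/\tau$ times. This bounds the number of calls.

Suppose first that $Z_t$ in line 1 has law $\pi$. By reversibility, for each value of $t$ the sequence $Z_0,\dots,Z_t$ has the law of the stationary walk. Line 4 then computes the solution $x_t$ of Section 4. By (5) and (7), the pair $(x,Z_t)$ is fragile with probability at most $2\varepsilon/3$.

The actual law of $Z_t$ is within $\theta+M\eta=\theta+\varepsilon/3$ of $\pi$. The algorithm uses $w$ only through $Z_t$, so the actual probability of fragility is at most $\varepsilon+\theta$.

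Replacing $Z_t/N$ by $w$ changes each gain by at most $LM/N$. Thus $x$ is settled at $w$ whenever $(x,Z_t)$ is not fragile. □

**Theorem 4.** *Consider a parametric search problem with $\phi$-smooth parameters $w$. A randomized algorithm returns a solution that is settled at $w$ with probability at least $1-\varepsilon$, over $w$ and its own choices. The number of calls to Step, the integers $N$ passed to it, and the remaining running time are polynomial in $M$, $\phi$, $L/\kappa$, $R/\kappa$ and $1/\varepsilon$.*

*Proof.* In case (S), use (7) with $2\phi$ and $\varepsilon/3$ in place of $\phi$ and $\varepsilon$. Let $P_i$ be the empirical distribution of $\lfloor Nw_i\rfloor$ over fresh samples. By Hoeffding's inequality, polynomially many samples estimate all $MN$ probabilities within $\varepsilon/(3MN)$, except with probability $\varepsilon/3$. When the estimates are this accurate, $P_i(k)\le2\phi/N$ and $\theta\le\varepsilon/3$. Lemma 4 bounds the total failure probability by $\varepsilon$.

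In case (U), divide $[0,1]$ into $Q=\lceil2M\phi/\varepsilon\rceil$ equal intervals. A unimodal density bounded by $\phi$ has variation at most $2\phi$. Replacing it by its average on each interval therefore changes it by at most $2\phi/Q$ in $L^1$. Doing so in all coordinates changes the law of $w$ by at most $M\phi/Q\le\varepsilon/2$ in total variation.

Under the modified law, $w$ is uniform given the subcube of side $1/Q$ that contains it. The algorithm finds this subcube and rescales it to $[0,1]^M$. The result is a parametric search problem with constants $R$, $L/Q$ and $\kappa/Q$, in which every originally sensitive move is sensitive. Its routine Step with grid size $N$ is the original routine with grid size $QN$.

Run Algorithm 1 on this problem with uniform $P_i$, density bound $1$ and error $\varepsilon/2$. Under the modified law, Lemma 4 applies in each subcube with $\theta=0$. Under the true law, the failure probability is therefore at most $\varepsilon$. □

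### 5.3 Discount Allocation

For exchanges, we take the proper allocations as solutions, with $F=f$ and $\Gamma(C,C',w)=f(C')-f(C)$.

Step can be implemented by simulation. Estimate $f$ at $C$ and at each neighbor within $\tau/2$. Move to a neighbor whose estimated gain is at least $2\tau$, and stop if there is none. If the estimates are accurate, a move gains at least $\tau$, and stopping implies that all gains are below $3\tau$.

Each simulated benefit lies in $[0,n^2]$. Hence polynomially many simulations make all estimates in a run accurate except with probability $\varepsilon/2$. We apply Theorem 4, with error $\varepsilon/2$, to the ideal routine that substitutes exact values for inaccurate estimates. The real and ideal runs agree except with probability $\varepsilon/2$.

**Theorem 5.** *Let the benefits of a fixed set of pairs be $\phi$-smooth, let all other benefits be zero, and let $0<\kappa\le1$. Each of the following succeeds with probability at least $1-\varepsilon$, with bounds polynomial in the input size, $\phi$, $1/\kappa$ and $1/\varepsilon$.*

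*(a) In polynomial time one can find a proper allocation at which every exchange that changes $\Pr[u,v\in I]$ by at least $\kappa$, for one of these pairs, strictly lowers $f$.*

*(b) For each of S-M, M-S and M-M, polynomially many iterations on auxiliary benefit vectors yield a feasible $X$ with the following property. Every feasible $Y$ for which the linear form $b\mapsto g_X(Y)-g_X(X)$ has a coefficient of absolute value at least $\kappa$ satisfies $g_X(Y)<g_X(X)$.*

*If all propagation and adoption probabilities are $0$ or $1$, then $\kappa=1$ gives an exact local maximum in (a) and an exact fixed point in (b).*

*Proof.* For (a), equation (1) shows that the partial derivatives of the gain are the changes in $\Pr[u,v\in I]$. Apply Theorem 4 with $L=1$ and $R=n^2$.

For (b), the solutions and the moves are the feasible allocations, and $\Gamma(X,Y,b)=g_X(Y)-f(X)$. This is linear in the random benefits. The coefficients of $f_1$ and of its lower bound lie in $[0,2]$. Those of $f_2$ and of its upper bound are at most $|W|+1$ in absolute value. Thus we may take $L=|W|+4$.

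Step performs one iteration. It returns the maximizer if its gain is at least $\tau$, and otherwise it stops. By (2) this satisfies Definition 3, so Theorem 4 applies.

If all probabilities are $0$ or $1$, every coefficient is an integer. Each move is then either sensitive or has gain identically zero. □

Part (b) counts iterations and says nothing about the cost of one iteration. For stochastic cascades we obtain exact local maxima by using the noise in the adoption probabilities.

**Theorem 6.** *Let $0<\rho\le1/2$. Suppose that all benefits are at least $\rho$ and that $\prod_{u:(u,v)\in E}(1-p_{uv})\ge\rho$ for every user $v$. Let the adoption probabilities $(p_v(d))_{(v,d)\in W}$ be $\phi$-smooth on $[\rho,1]$. With probability at least $1-\varepsilon$, one can find a proper allocation that every exchange strictly worsens, in time polynomial in the input size, $\phi$, $1/\rho$ and $1/\varepsilon$.*

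*Proof.* For proper $C$, the value $f(C)$ is affine in $p_v(d)$ if $(v,d)\in C$, and does not depend on it otherwise. In the first case, the derivative is the expected gain from making $v$ a seed while the other offers are accepted at random. It lies in $[0,n^2]$.

We claim that this derivative is at least $\rho^3$. Another user $u$ has an offer in $C$ and accepts it with probability at least $\rho$. Independently, no edge into $v$ is live with probability at least $\rho$. When both events occur, seeding $v$ adds the pair $\{u,v\}$ and gains at least $\rho$. Seeding $v$ never causes a loss, so the claim follows.

Two distinct proper allocations differ in some offer, and only one of their values depends on its adoption probability. After rescaling $[\rho,1]$ to $[0,1]$, every exchange is therefore sensitive with $\kappa=\rho^3/2$. Apply Theorem 4 with $L=R=n^2$. □

The condition on edges holds with $\rho=1/4$ whenever the probabilities entering each user are at most $1/2$ and sum to at most $1$. The instances of Theorem 1 satisfy both non-degeneracy conditions, so these conditions alone do not make the problem easy. The proofs of Theorems 5(a) and 6 also apply to any neighborhood on proper allocations that can be listed in polynomial time and does not depend on the random parameters.

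### 5.4 Linear Local Search

A *linear local search problem* assigns a vector $a(x)\in\{0,\dots,U\}^M$ to each solution and asks for a local maximum or minimum of $\langle w,a(x)\rangle$. The solutions, the neighborhoods and a polynomial-time computable initial solution do not depend on $w$. A polynomial-time routine, given $x$ and $w$, returns a strictly better neighbor or reports that none exists. Neighborhoods may be exponentially large.

**Theorem 7.** *Every linear local search problem has a randomized algorithm that outputs only exact local optima and has the following property. If $w$ is $\phi$-smooth on $[0,1]$ or on $[-1,1]$, then for every $\varepsilon>0$ it stops with probability at least $1-\varepsilon$ within time polynomial in the input size, $U$, $\phi$ and $1/\varepsilon$.*

*Proof.* Let $F=MU\pm\langle w,a(x)\rangle$, with the sign chosen so that $F$ is maximized. The moves are the neighbors, and $\Gamma$ is the change in $F$. After rescaling the weights to $[0,1]$, take $R=2MU$, $L=2U$ and $\kappa=1$.

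At a grid point, all original weights are multiples of $1/N$. Every strict improvement therefore gains at least $1/N$, and the given routine serves as Step. A move with $a(y)\ne a(x)$ is sensitive, and every other move has gain zero. Hence a settled solution is an exact local optimum.

Run Theorem 4 with errors $2^{-1},2^{-2},\dots$ in turn. Test each output by one call of the improvement routine at $w$, and stop at the first success. The probability of continuing beyond round $j$ is at most $2^{-j}$. The time used up to that round is polynomial in the input size, $U$, $\phi$ and $2^j$. □

This tail bound is the notion of polynomial smoothed complexity used in [10].

**Corollary 1.** *With $\phi$-smooth weights, Theorem 7 applies to the following problems.*

1. *Local Max-Cut on any graph, with any fixed number of vertices moved at once, and graph bisection with swaps.*
2. *Local Max-SAT with single flips and clauses of any length.*
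3. *The traveling salesman problem with the $k$-Opt neighborhood for fixed $k$, where the weights are the edge lengths.*
4. *Exact pure Nash equilibria of congestion games with listed strategies or with paths in a network, where the weights are the resource costs $c_e(j)\in[0,1]$ or their increments.*

*Proof.* In the first three cases, $a(x)$ indicates the cut edges, the satisfied clauses or the tour edges, and the neighbors can be listed.

In the last case, the equilibria are the local minima, under changes by one player, of Rosenthal's potential $\sum_e\sum_{j\le n_e}c_e(j)$, where $n_e$ is the load on resource $e$ [22]. The coefficient of $c_e(j)$ is $\mathbf 1[n_e\ge j]$. The coefficient of the increment $c_e(j)-c_e(j-1)$, with $c_e(0)=0$, is $\max\{n_e-j+1,0\}$. Better responses are found by enumeration or by shortest paths. □

## 6 Conclusion

Exact local maxima of the benefit function are hard to find in the worst case, and random benefits do not prevent exponentially long improving sequences. Running the same improvement step along a reversible walk in parameter space finds them in smoothed polynomial time, under the assumptions of Theorems 5 and 6. The argument extends to all linear local search problems with polynomially bounded integer coefficients.

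Three questions remain. We bound the running time with high probability, and we do not know whether its expectation can be made polynomial. We do not cover densities that are neither unimodal nor available for sampling. Finally, for arbitrary stochastic cascades with only the benefits perturbed, our guarantee omits exchanges whose effect on every pair probability is smaller than $\kappa$.

## References

[1] Gao C, Gu S, Wang G. Discount Allocation for Benefit Maximization in Social Networks. In: IIKI; 2025. DOI 10.4108/eai.18-12-2025.2365301.

[2] Spielman DA, Teng SH. Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time. Journal of the ACM. 2004;51(3).

[3] Kempe D, Kleinberg J, Tardos E. Maximizing the Spread of Influence Through a Social Network. In: KDD; 2003.

[4] Iyer R, Bilmes J. Algorithms for Approximate Minimization of the Difference Between Submodular Functions, with Applications. In: UAI; 2012.

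[5] El Halabi M, Orfanides G, Hoheisel T. Difference of Submodular Minimization via DC Programming. In: ICML; 2023.

[6] Johnson DS, Papadimitriou CH, Yannakakis M. How Easy Is Local Search? Journal of Computer and System Sciences. 1988;37(1).

[7] Schäffer AA, Yannakakis M. Simple Local Search Problems That Are Hard to Solve. SIAM Journal on Computing. 1991;20(1).

[8] Fabrikant A, Papadimitriou C, Talwar K. The Complexity of Pure Nash Equilibria. In: STOC; 2004.

[9] Orlin JB, Punnen AP, Schulz AS. Approximate Local Search in Combinatorial Optimization. SIAM Journal on Computing. 2004;33(5).

[10] Beier R, Vöcking B. Typical Properties of Winners and Losers in Discrete Optimization. SIAM Journal on Computing. 2006;35(4).

[11] Angel O, Bubeck S, Peres Y, Wei F. Local Max-Cut in Smoothed Polynomial Time. In: STOC; 2017.

[12] Etscheid M, Röglin H. Smoothed Analysis of Local Search for the Maximum-Cut Problem. ACM Transactions on Algorithms. 2017;13(2).

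[13] Chen X, Guo C, Vlatakis-Gkaragkounis EV, Yannakakis M, Zhang X. Smoothed Complexity of Local Max-Cut and Binary Max-CSP. In: STOC; 2020.

[14] Chen X, Guo C, Vlatakis-Gkaragkounis EV, Yannakakis M. Smoothed Complexity of SWAP in Local Graph Partitioning. In: SODA; 2024.

[15] Giannakopoulos Y, Grosz A, Melissourgos T. On the Smoothed Complexity of Combinatorial Local Search. arXiv:2211.07547; 2022.

[16] Giannakopoulos Y. A Smoothed FPTAS for Equilibria in Congestion Games. In: EC; 2024.

[17] Michel L, Scott A. Superpolynomial Smoothed Complexity of 3-FLIP in Local Max-Cut. arXiv preprint; 2023.

[18] Charon I, Hudry O. The Noising Method: A New Method for Combinatorial Optimization. Operations Research Letters. 1993;14(3).

[19] Revuz D, Yor M. Continuous Martingales and Brownian Motion. 3rd ed. Springer; 1999.

[20] Lueker GS. Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems. Random Structures and Algorithms. 1998;12(1).

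[21] Pensia A, Rajput S, Nagle A, Vishwakarma H, Papailiopoulos D. Optimal Lottery Tickets via Subset Sum: Logarithmic Over-Parameterization Is Sufficient. In: NeurIPS; 2020.

[22] Rosenthal RW. A Class of Games Possessing Pure-Strategy Nash Equilibria. International Journal of Game Theory. 1973;2.
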